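# Approximately Counting Paths Is No Harder than Finding Shortest Ones: Parallel Betweenness Centrality without the Vertex-Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling algorithms for betweenness centrality need few samples, but each sample requires counting the shortest paths that leave a source. The known ways of doing so with near-linear work take a number of sequential steps proportional to the vertex-diameter, which can be linear in the number $n$ of vertices. We remove this dependence. In any directed acyclic graph with positive multipliers on its $m$ edges, we approximate the weighted number of paths from every vertex to a sink within a factor $1\pm1/\mathrm{poly}(n)$. The cost is $O(\log^3 n)$ single-source distance computations *on the same graph*, plus near-linear work in polylogarithmic depth. The converse reduction also holds.

Consequently, the betweenness of all vertices of a directed or undirected graph with polynomially bounded positive integer weights can be approximated within $\varepsilon$ with $\tilde O(m/\varepsilon^2)$ work and $n^{1/2+o(1)}$ depth. On planar graphs the depth is polylogarithmic. In the CONGEST model the cost is $\tilde O(1/\varepsilon^2)$ times the known round bound for exact distances. The key fact is that a single random forest turns the logarithms of all hitting probabilities of an acyclic Markov chain into shortest-path distances, with distortion $O(\log^2 n)$.

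## 1 Introduction

The betweenness of a vertex is the probability that it is internal to a random shortest path between a random pair of vertices. Riondato and Kornaropoulos [22] estimate it by drawing such paths. Their goal is a running time that depends as little as possible on the size of the network. Their sample size depends on the graph only through the logarithm of the *vertex-diameter* $\mathsf{VD}$, the largest number of vertices on a shortest path.

The samples are independent and can be drawn in parallel, so the remaining sequential cost lies inside one sample. There the vertex-diameter appears again, this time linearly. To draw a uniform shortest path from $s$, one first computes the distances from $s$ and then the numbers $\sigma_{sv}$ of shortest paths, each as the sum of the numbers at the predecessors of $v$. This recurrence has $\mathsf{VD}$ levels. The exact algorithm of Brandes [7] and the later sampling algorithms [6, 8, 20, 23] use it too.

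Distances can now be computed with near-linear work and sublinear depth [9, 24]. We know of no such result for the counts, even approximate ones, and the usual tools do not give one.

- Shortcuts preserve distances, but they change the number of paths.
- The counts solve a linear system, but they range up to $2^{\Theta(n)}$. Solvers with normwise error guarantees lose all but the largest.
- The counts can be rescaled into hitting probabilities of a random walk, but these may be too small to estimate by simulation.

**Our contributions.** We reduce approximate path counting to distance computation. For a directed acyclic graph (DAG) with positive multipliers on the edges, let $Z(v)$ be the sum, over the paths from $v$ to a sink, of the product of the multipliers. Our main result, Theorem 3, approximates every $Z(v)$ within a factor $1\pm1/\mathrm{poly}(n)$ using $O(\log^3 n)$ distance computations. Only the edge lengths change from one call to the next, so a fast distance algorithm for a class of graphs gives a fast counting algorithm for that class.

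We obtain the following bounds for approximating all betweenness values within $\varepsilon$ (Theorem 4). Here $D$ is the hop diameter of the communication network.

| Setting | Cost |
|---|---|
| All graphs | $\tilde O(m/\varepsilon^2)$ work, $n^{1/2+o(1)}$ depth |
| Planar graphs | $\tilde O(n/\varepsilon^2)$ work, polylogarithmic depth |
| CONGEST | $\varepsilon^{-2}\cdot\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$ rounds |

Without the factor $\varepsilon^{-2}$, the same bounds hold for approximating all the $\sigma_{sv}$ of one source and for drawing an almost uniform shortest path. The depth bounds also hold for the multiplicative approximation of the top-$K$ vertices. To our knowledge, these are the first algorithms for counting, sampling or additive betweenness approximation that combine near-linear work with polynomially sublinear depth on every graph. We also show that a better bound for betweenness would give a better bound for the exact distance between two vertices.

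Section 2 discusses earlier work and Sect. 3 fixes the notation. Section 4 proves the structural result on random forests. The algorithms and the converse reductions are in Sect. 5, and some variants are in Sect. 6.

## 2 Related work

Brandes [7] computes betweenness exactly by one counting pass and one accumulation pass per source. Brandes and Pich [8] sample the sources, and Riondato and Kornaropoulos [22] sample single paths. Later work reduces the sample size adaptively [6, 20, 23]. Parallel implementations [3, 25] process the shortest-path DAG level by level, so their depth grows with $\mathsf{VD}$. In the CONGEST model, all betweenness values of an unweighted graph can be computed in $O(n)$ rounds [15, 16]. A folklore alternative to the recurrence cuts a topological order into $\sqrt n$ blocks and counts the paths between all pairs inside each block. It has depth $\tilde O(\sqrt n)$ but work $\tilde O(m\sqrt n)$.

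Near-linear work with sublinear depth was obtained for reachability by Fineman [12] and improved by Jambulapati, Liu and Sidford [17]. It was obtained for exact distances by Cao and Fineman [9] and by Rozhoň et al. [24]. Klein and Subramanian [18] treat planar graphs. Ashvinkumar et al. [2] go below depth $\sqrt n$ on non-sparse graphs, and our parallel bounds inherit any such improvement. Our outer loop is a multiplicative analogue of the reweighting that turns approximate distances into exact ones [19, 24]. As in [24], the approximation must satisfy an inequality for every pair of vertices.

There are fast solvers with normwise guarantees for undirected Laplacians in parallel [21], for directed Laplacians [10], and, by repeated rescaling, for M-matrices [1]. Ghadiri, Nguyen and Yang [13] and Farfan, Ghadiri and Yang [11] study entrywise guarantees. The latter give a sequential almost-linear algorithm for symmetric diagonally dominant M-matrices, which finds the entries in decreasing order of magnitude. We share two ideas with them. One is to treat logarithms of hitting probabilities as distances, known in probability as the Green metric [5]. The other is to restrict a solve to entries of comparable size. Our systems are not symmetric, and we must handle all magnitudes at once.

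Distances in which one random outgoing edge of each vertex is free have been studied on the two-dimensional lattice, in Bernoulli–Exponential first passage percolation [4] and in the discrete version of the Brownian web distance [26]. We compare such a distance with the Green metric on an arbitrary DAG, using the stacks of random successors familiar from Wilson's algorithm [27]. The auxiliary solver of Sect. 5.1 combines cyclic reduction with Halton's idea of running Monte Carlo on successive residuals [14].

## 3 Preliminaries

Logarithms are in base 2, and $\tilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$. For subgraphs of the input, $n$ serves as an upper bound on the number of vertices.

### 3.1 Betweenness centrality and path sums

Let $G=(V,E)$ be a directed or undirected graph with $n\ge2$ vertices and $m$ edges. We assume that it is connected when directions are ignored, and that its weights are positive integers bounded by $n^{O(1)}$. Let $\sigma_{st}$ be the number of shortest paths from $s$ to $t$, and let $\sigma_{st}(v)$ count those that have $v$ as an internal vertex. The *betweenness* of $v$ is

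$$\mathsf b(v)=\frac1{n(n-1)}\sum_{s\ne t}\frac{\sigma_{st}(v)}{\sigma_{st}},$$

where unreachable pairs contribute zero.

A number is *short* if it is given as $a2^e$, with integers $a,e$ of $\tilde O(1)$ bits. *Heights* on a DAG are nonnegative integers $\tau(v)\le n^{O(1)}$ such that $\tau(v)>\tau(u)$ for every edge $(v,u)$.

**Definition 1.** A *path-sum instance* consists of a DAG $H$ with heights, a vertex $s$ reachable from every vertex, and a short multiplier $A(v,u)>0$ on each edge, with $|\log A(v,u)|\le n^{O(1)}$. Its *path sums* are

$$Z(v)=\sum_{p:\,v\to s}\ \prod_{e\in p}A(e).$$

In particular, $s$ has no outgoing edge and $Z(s)=1$.

For a source $s$ of $G$, let $H_s$ consist of the edges on shortest paths from $s$, directed towards $s$. Take the distances from $s$ as heights and let $A\equiv1$. Then $Z(v)=\sigma_{sv}$. Writing these numbers exactly can take $\Theta(n^2)$ bits in a sparse graph, so near-linear work requires approximation.

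### 3.2 Acyclic chains and random forests

A *chain* on a DAG is a nonnegative matrix $P$, supported on the edges, with row sums at most 1. Its *walk* moves from $v$ to $u$ with probability $P(v,u)$. With the remaining probability it moves to a terminal state $\dagger$, at which all vectors are taken to be zero. Put

$$\Gamma=(I-P)^{-1}=I+P+P^2+\cdots,\qquad \gamma(v,u)=\log\frac1{\Gamma(v,u)}.$$

No vertex is visited twice, so $\Gamma(v,u)$ is the probability that the walk from $v$ visits $u$. By the Markov property,

$$\Gamma(v,u)\ge\Gamma(v,z)\,\Gamma(z,u).\tag{1}$$

A *random forest* $F$ of $P$ gives each vertex $v$ an independent successor $F(v)$, distributed as one step of the walk from $v$. By acyclicity, the *forest path* $v,F(v),F(F(v)),\dots$ is distributed as the walk from $v$.

**Rounding.** Rounding the entries of $P$ down to multiples of $2^{-p}$ changes the law of one step by at most $n2^{-p}$ in total variation. It therefore changes the law of $F$, and every entry of $\Gamma$, by at most $n^22^{-p}$. Our algorithms draw forests from rounded chains, with $p=\tilde O(1)$ large enough for this difference to be absorbed in the failure probability.

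### 3.3 Models of computation

We use the randomized PRAM, where the costs are work and depth, and the CONGEST model. In the latter, each vertex is a processor and each edge carries $O(\log n)$ bits per round in both directions. We write $D$ for the unweighted, undirected diameter of the network.

A *distance step* computes exact distances from one vertex, or to one vertex, in a directed graph with nonnegative integer lengths bounded by $n^{O(1)}$. Zero lengths can be avoided by replacing each length $\ell$ by $n\ell+1$, and edges can be disabled by giving them a large length.

**Theorem 1** ([9, 18, 24]). *A distance step can be performed w.h.p.*

1. *with $\tilde O(m)$ work and $n^{1/2+o(1)}$ depth* ([24, Thm. 1.1], [9]);
2. *on planar directed graphs, with $\tilde O(n)$ work and $\tilde O(1)$ depth* [18];
3. *in $\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$ CONGEST rounds* ([24, Cor. 1.9], [9]).

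We use two other operations.

- In a *local step*, each vertex reads short numbers from its neighbors and does arithmetic on $\tilde O(1)$ bits for each incident edge. It may add up fixed-point results or draw a successor.
- In a *forest step*, we are given a forest and a fixed-point number of $\tilde O(1)$ bits at each vertex. Every vertex learns the sum along its forest path. If a vertex $t$ is specified, every vertex also learns whether it is on the forest path from $t$.

In both operations, each vertex may simulate $O(\log n)$ copies of itself, with edges only between copies of adjacent vertices.

**Lemma 1.** *Local steps and forest steps take $\tilde O(m)$ work and $\tilde O(1)$ depth. They take $\tilde O(\sqrt n+D)$ CONGEST rounds w.h.p.*

*Proof.* The claims for local steps are immediate, and pointer jumping performs a forest step on a PRAM.

In CONGEST, mark $t$, and mark each other vertex of the forest with probability $n^{-1/2}$. W.h.p. there are $\tilde O(\sqrt n)$ marks, and every forest path ends or meets a new mark within $\tilde O(\sqrt n)$ edges. By repeatedly reading from its successor, each vertex learns in $\tilde O(\sqrt n)$ rounds the next mark on its path, if any, and the sum before that mark. The marked vertices broadcast these data over a breadth-first tree in $\tilde O(\sqrt n+D)$ rounds. Every vertex can now complete its sum and identify the marks on the path from $t$. Each of those marks sends a token along the forest as far as the next mark or the end of the path. ∎

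## 4 A distance defined by one random forest

We want edge lengths whose distances approximate $\gamma$. The lengths $\log(1/P(v,u))$ fail, because they account only for the most likely path. The concertina graphs of [22], which are chains of diamonds, show this. A walk directed from one end to the other arrives with certainty, although with fair choices each of its routes has probability $2^{-\Theta(n)}$.

The remedy is to make one random choice at each vertex free, and to charge a toll for any other choice.

**Definition 2.** Let $P$ be a chain that is positive on every edge of a DAG with at most $n$ vertices. Let $F$ be a random forest of $P$, and let $\Lambda\ge2\log n+2$ be an integer. The *forest distance* $d_F$ is the shortest-path distance for the lengths

$$\ell_F(z,w)=\begin{cases}0&\text{if }F(z)=w,\\ \Lambda+\lceil\log(1/P(z,w))\rceil&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let $\alpha=7\Lambda^2$. With probability at least $1-(3\Lambda+2)n^22^{-\Lambda}$, every pair $(v,u)$ with $\Gamma(v,u)>0$ satisfies*

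$$\gamma(v,u)-\Lambda\ \le\ d_F(v,u)\ \le\ \alpha\,(\gamma(v,u)+1).\tag{2}$$

We need two lemmas. The first says that, however unlikely the walk is to reach $u$, it has a constant chance of passing within one edge of a vertex that is much better placed.

Fix $v\ne u$ with $a=\Gamma(v,u)>0$. Call $w$ *high* if $w=u$ or $\Gamma(w,u)\ge2a$. Call an edge $(z,w)$ *useful* if $z$ is not high, $w$ is high, and

$$P(z,w)\,\Gamma(w,u)\ge\frac a{2n^2}.\tag{3}$$

Let $X_{vu}$ be the set of tails $z$ of useful edges.

**Lemma 2.** *The walk from $v$ visits $X_{vu}$ with probability at least $1/4$.*

*Proof.* The vertex $v$ is not high and $u$ is. So a walk that visits $u$ uses, on its way there, an edge from a vertex that is not high to one that is. The probability of using a given edge $(z,w)$ on the way to $u$ is at most $P(z,w)\Gamma(w,u)$. Those crossing edges that are not useful therefore account for probability at most $n^2\cdot a/(2n^2)=a/2$.

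Hence, with probability at least $a/2$, the walk visits $X_{vu}$ and later visits $u$. Given that its first vertex in $X_{vu}$ is $z$, it later visits $u$ with probability $\Gamma(z,u)<2a$. Thus $a/2\le2a\Pr[\text{the walk visits }X_{vu}]$. ∎

The second lemma says that one forest, with a few paid edges, covers many independent walks. Let $F_1=F,F_2,\dots,F_{3\Lambda}$ be independent random forests. The additional forests are used only in the analysis. For a vertex $v$, run $3\Lambda$ walks from $v$, one after another, with the rule that the $j$-th walk to visit a vertex $z$ leaves it for $F_j(z)$. Call these the *stack walks* from $v$.

**Lemma 3.** *The stack walks from $v$ are independent copies of the walk from $v$. Every vertex of the $i$-th one can be reached from $v$ along edges of $F_1,\dots,F_{3\Lambda}$, using at most $i-1$ edges outside $F$.*

*Proof.* Each step reads a variable $F_j(z)$ that has not been read before, and which variable it reads is determined by those already read. This proves the first claim.

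For the second, use induction on $i$. The first walk follows $F$. Let $y$ be on walk $i>1$. Let $z$ be the last vertex of this walk, up to and including $y$, that lies on an earlier walk. It exists because all walks start at $v$. By induction, $z$ can be reached with at most $i-2$ edges outside $F$. On the part of walk $i$ from $z$ to $y$, every edge except the first leaves a vertex that no earlier walk visited, and so belongs to $F$. ∎

*Proof of Theorem 2.* Consider three events.

- (E1) Whenever $z$ is on the forest path of $F$ from $v$, we have $\Gamma(v,z)\ge2^{-\Lambda}$.
- (E2) Every edge $(z,w)$ of $F_1,\dots,F_{3\Lambda}$ with $w\neq\dagger$ has $P(z,w)\ge2^{-\Lambda}$.
- (E3) For all $v\ne u$ with $\Gamma(v,u)>0$, some stack walk from $v$ visits $X_{vu}$.

By union bounds, (E1) fails with probability at most $n^22^{-\Lambda}$, and (E2) with probability at most $3\Lambda n^22^{-\Lambda}$. By Lemmas 2 and 3, (E3) fails with probability at most $n^2(3/4)^{3\Lambda}\le n^22^{-\Lambda}$. Suppose that all three hold.

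For the lower bound, take a path from $v$ to $u$ of length $d_F(v,u)$, and let $e_1,\dots,e_j$ be its edges outside $F$. They cut it into $j+1$ possibly trivial paths of $F$. By (1) and (E1),

$$\Gamma(v,u)\ge2^{-\Lambda(j+1)}\prod_iP(e_i)\ge2^{-\Lambda-d_F(v,u)}.$$

For the upper bound, fix $u$ and use induction on $v$ in reverse topological order. The case $v=u$ is trivial. Otherwise, by (E3), there is a useful edge $(z,w)$ whose tail is on a stack walk from $v$. By (E2), every edge of the forests has length at most $2\Lambda$, so Lemma 3 gives

$$d_F(v,z)\le2\Lambda(3\Lambda-1).$$

Put $\Delta=\gamma(v,u)-\gamma(w,u)$. By (3), $\log(1/P(z,w))\le1+2\log n+\Delta$. Hence $\ell_F(z,w)\le2\Lambda+\Delta$, and

$$d_F(v,w)\le6\Lambda^2+\Delta.$$

If $w=u$, then $\Delta=\gamma(v,u)$ and we are done. Otherwise $\Delta\ge1$, because $w$ is high, and so $d_F(v,w)\le\alpha\Delta$. Adding the inductive bound $d_F(w,u)\le\alpha(\gamma(w,u)+1)$ proves (2). ∎

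From now on $\Lambda=\Theta(\log n)$ is large enough for (2) to hold w.h.p. Thus $\alpha=O(\log^2n)$.

## 5 Algorithms

We first show how to apply $\Gamma$ to a vector with small additive error. We then combine this with Theorem 2 to obtain small relative error, and finally turn to betweenness.

### 5.1 Additive approximation for acyclic chains

Let $P$ be a chain on a DAG whose heights are less than $2^L$, where $L=O(\log n)$. We give the chain a hierarchical structure by making copies of its vertices.

For an edge $(v,u)$, let $j(v,u)$ be the most significant bit position in which $\tau(v)$ and $\tau(u)$ differ. That bit is 1 in $\tau(v)$ and 0 in $\tau(u)$. The *states* are the pairs $(v,j)$ with $0\le j\le L$ such that bit $j$ of $\tau(v)$ is 0. The *rank* of $(v,j)$ is $j$. From $(v,i)$, the new chain moves to $(u,j(v,u))$ with probability $P(v,u)$.

**Lemma 4.** *Every path between two distinct states of rank $j$ contains a state of rank greater than $j$.*

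*Proof.* At the first state, bit $j$ of the height is 0. It remains 0 while the path enters states of rank less than $j$. Entering a state of rank $j$ requires this bit to change from 1 to 0. ∎

The new walk projects to the old one. So, if we give every copy of $v$ the value $r(v)$, we can read $(\Gamma r)(v)$ at the state $(v,L)$. In Algorithm 1 and Lemma 5, $P$ and $\Gamma$ refer to the new chain. It has $N\le n(L+1)$ states. Let $R$ be the least power of two with $R\ge5(L+1)$.

```
Algorithm 1: Sweep. Returns a rough estimate y of Γr.
for j = L down to 0 do
    draw R independent random forests
    for each state v of rank j and each forest, in parallel, do
        follow the forest path v = v_0, v_1, ..., v_T, stopping
            at the first v_T that is † or has rank greater than j
        record r(v_0) + ... + r(v_{T-1}) + y(v_T)
    set y(v) to the average of the R values recorded for v
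return y
```

One forest step handles each forest: remove the edges that leave states of rank greater than $j$, give those states the value $y$, and give the others the value $r$.

**Analysis.** Let $\pi(v)=\sum_w\Gamma(w,v)$. As a row vector, $\pi=\mathbf 1+\pi P$. For a vector $f$, let $\mathrm{Var}_v(f)=(Pf^2)(v)-(Pf)(v)^2$ be the variance of $f$ after one step from $v$. Define

$$\Phi(f)=\sum_v\pi(v)\bigl(f(v)^2-(Pf)(v)^2\bigr)=\|f\|_2^2+\sum_v\pi(v)\mathrm{Var}_v(f).\tag{4}$$

The second equality follows from $\pi=\mathbf 1+\pi P$. It shows that $\Phi$ is a positive definite quadratic form.

**Lemma 5.** *For every real vector $r$, with $x=\Gamma r$, Algorithm 1 satisfies $\mathbb E\,\Phi(y-x)\le\Phi(x)/4$.*

*Proof.* For $0\le j\le L+1$, let $y_j$ be the vector that equals $y$ on ranks at least $j$ and satisfies $y_j=r+Py_j$ on ranks less than $j$. It is unique by acyclicity. We have $y_{L+1}=x$ and $y_0=y$. Put $\Delta_j=y_j-y_{j+1}$.

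Fix $j$ and condition on the forests drawn for larger ranks. This fixes $y_{j+1}$. A value recorded for a state $v$ of rank $j$ differs from $y_{j+1}(v)$ by

$$\sum_{i<T}\bigl(y_{j+1}(v_{i+1})-(Py_{j+1})(v_i)\bigr).$$

This is a stopped sum of martingale differences. Its mean is zero and its variance is $\sum_zK(v,z)\mathrm{Var}_z(y_{j+1})$, where $K(v,z)$ is the probability that $z\in\{v_0,\dots,v_{T-1}\}$.

The product $\Gamma(w,v)K(v,z)$ is the probability that the walk from $w$ visits $v$ and continues to $z$ through states of rank at most $j$. By Lemma 4, these events are disjoint for distinct $v$ of rank $j$. Summing over $v$ and $w$ gives

$$\sum_{v\text{ of rank }j}\pi(v)K(v,z)\le\pi(z).$$

Since $y(v)$ averages $R$ independent values, we obtain, still conditionally,

$$\mathbb E\sum_{v\text{ of rank }j}\pi(v)\Delta_j(v)^2\le\frac1R\sum_z\pi(z)\mathrm{Var}_z(y_{j+1})\le\frac{\Phi(y_{j+1})}R.\tag{5}$$

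The vector $\Delta_j$ vanishes on ranks greater than $j$, and $\Delta_j=P\Delta_j$ on ranks less than $j$. This has two consequences. First, by the first expression in (4), $\Phi(\Delta_j)$ is at most the sum inside the expectation in (5). Second, $\Delta_j$ is a fixed linear function of its values on rank $j$, so its conditional mean is zero.

The $\Delta_j$ are therefore martingale differences, and cross terms vanish in expectation when we expand $\Phi$. With $S=\sum_j\mathbb E\,\Phi(\Delta_j)$, this gives

$$\mathbb E\,\Phi(y-x)=S,\qquad \mathbb E\,\Phi(y_{j+1})\le\Phi(x)+S.$$

Summing (5) over $j$ yields $S\le\frac{L+1}R(\Phi(x)+S)\le\frac15(\Phi(x)+S)$. Hence $S\le\Phi(x)/4$. ∎

**Lemma 6.** *Let $P$ be a chain on a DAG with heights, with entries given as quotients of short numbers. Let $r$ have short entries in $[-1,1]$, and let $\beta=\tilde O(1)$. Using $\tilde O(1)$ local and forest steps, one can compute w.h.p. a vector within $2^{-\beta}$ of $\Gamma r$ in every coordinate. Its entries have $(\beta+\log n)^{O(1)}$ bits.*

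*Proof.* Round $P$ and $r$ down to $p=\beta+O(\log n)$ fractional bits. By Sect. 3.2, this changes each coordinate of $\Gamma r$ by at most $(n^3+n)2^{-p}\le2^{-\beta-1}$. Pass to the chain on states.

Start from $x^{(0)}=0$. Obtain $x^{(t+1)}$ by adding to $x^{(t)}$ the output of Algorithm 1 on the residual $r-(I-P)x^{(t)}$. Applying $\Gamma$ to that residual gives $\Gamma r-x^{(t)}$, so Lemma 5 implies

$$\mathbb E\|\Gamma r-x^{(t)}\|_2^2\le4^{-t}\Phi(\Gamma r)\le4^{-t}N^4.$$

Here we used $\pi(v)\le N$ and $|(\Gamma r)(v)|\le N$. By Markov's inequality, $t=\beta+O(\log n)$ iterations give error at most $2^{-\beta-1}$ w.h.p.

All arithmetic after the initial rounding is exact. An iteration adds at most $p+(L+1)\log R$ fractional bits. It multiplies the largest magnitude by at most $O(N)$, since each output of a sweep is an average of sums along paths. This gives the bound on the number of bits. ∎

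### 5.2 Multiplicative approximation of path sums

Fix a path-sum instance. We maintain an overestimate of $Z$ of the following kind.

**Definition 3.** A *majorant* is a positive vector $h$ such that $h(s)=1$ and $h(v)\ge\sum_uA(v,u)h(u)$ for all $v$.

A majorant defines the chain

$$P_h(v,u)=\frac{A(v,u)h(u)}{h(v)},$$

which is Doob's $h$-transform of $A$. The factors $h$ telescope along paths, so for this chain

$$\Gamma(v,s)=\frac{Z(v)}{h(v)},\qquad\gamma(v,s)=\log\frac{h(v)}{Z(v)}.\tag{6}$$

In particular $h\ge Z$. Define $\mathrm{gap}(h)=\max_v\log(h(v)/Z(v))$.

Let $M\ge2$ be a power of two that is at least $n$ times the largest multiplier, with $\log M\le n^{O(1)}$. Then $h_0(v)=M^{\tau(v)-\tau(s)}$ is a majorant. Its gap is at most some known $C_0=n^{O(1)}$, with $C_0\ge2$. Put

$$J=\lceil2\alpha\ln C_0\rceil,\qquad B=\lceil1+2\alpha\log(64n)\rceil.$$

Both are $O(\log^3n)$.

By (6) and Theorem 2, one distance step estimates the logarithmic error of $h$ at every vertex. We would like to correct $h$ by a fraction of this estimate, but the result need not be a majorant. Applying $\Gamma$ to the correction repairs this.

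```
Algorithm 2: Approximates all path sums within a factor 1 ± ξ.
h ← h_0
repeat J times
    draw a random forest F of P_h
    compute d_F(v,s) for all v                     // one distance step
    k(v) ← floor(d_F(v,s)/(2α));  f(v) ← 2^(-k(v))
    compute g' with |g' − Γf| ≤ f/(16n), g'(s) = 1  // Lemma 8
    h(v) ← h(v) g'(v) for all v
compute x within ξ·2^(-B) of Γ(·,s), for P_h       // Lemma 6
return h(v) x(v) for all v
```

**Analysis.** In Lemmas 7–9 we consider one iteration in which (2) holds. Write $P=P_h$ and $g=\Gamma f$. Inequalities between vectors are coordinatewise.

**Lemma 7.** *For all vertices $v,u$,*

$$\Gamma(v,u)f(u)\le8\cdot2^{-|k(v)-k(u)|}f(v).$$

*Consequently $f\le g\le8nf$.*

*Proof.* If $k(u)\ge k(v)$, use $\Gamma(v,u)\le1$. Otherwise let $\Delta=k(v)-k(u)>0$, and assume $\Gamma(v,u)>0$. The triangle inequality and (2) give

$$2\alpha(\Delta-1)\le d_F(v,s)-d_F(u,s)\le d_F(v,u)\le\alpha(\gamma(v,u)+1).$$

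Hence $\Gamma(v,u)\le8\cdot4^{-\Delta}$, while $f(u)=2^\Delta f(v)$. This proves the first claim. Summing over $u$ gives $g\le8nf$, and $\Gamma(v,v)=1$ gives $g\ge f$. ∎

The entries of $g$ can span an exponential range. However, Lemma 7 tells us the magnitude of each entry and shows that very different magnitudes barely interact. We can therefore compute all of them at once.

**Lemma 8.** *Three applications of Lemma 6 give w.h.p. a vector $g'$ with $|g'-g|\le f/(16n)$ and $g'(s)=1$.*

*Proof.* Let $W=\lceil11+3\log n\rceil$. For each integer $i$, define the window

$$V_i=\{v:(i-1)W\le k(v)<(i+2)W\}.$$

Call $v$ *central* in $V_i$ if $iW\le k(v)<(i+1)W$. Every vertex is central in exactly one window. For $v\in V_i$, let $g_i(v)$ be the expected sum of $f$ along the walk from $v$ before it first leaves $V_i$.

If $v$ is central in $V_i$ and $z\notin V_i$, then $|k(v)-k(z)|>W$. Condition on the first vertex outside $V_i$ and apply both parts of Lemma 7:

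$$0\le g(v)-g_i(v)\le\sum_{z\notin V_i}\Gamma(v,z)g(z)\le64n^22^{-W}f(v)\le\frac{f(v)}{32n}.$$

For each residue modulo 3, the windows whose indices have that residue partition the vertices. Set to zero the transitions between different parts, and put $r(v)=2^{(i-1)W}f(v)\in(0,1]$ for $v\in V_i$. The solution of this system on $V_i$ is $2^{(i-1)W}g_i$. Apply Lemma 6 with additive error $2^{-2W}/(32n)$. A central vertex has $r(v)\ge2^{-2W}$, so after rescaling we know $g_i(v)$ within $f(v)/(32n)$.

Let $g'(v)$ be the estimate from the window in which $v$ is central. Finally $g(s)=f(s)=1$, so we may set $g'(s)=1$. ∎

**Lemma 9.** *If $g'$ is as in Lemma 8, then $h'(v)=h(v)g'(v)$ is a majorant, and*

$$\mathrm{gap}(h')\le\Bigl(1-\frac1{2\alpha}\Bigr)\mathrm{gap}(h)+\log(64n).$$

*Proof.* We have $|g'-g|\le g/(16n)$, so $g'>0$. Since $g-Pg=f$ and $Pg\le g\le8nf$,

$$g'-Pg'\ge f-\frac{g+Pg}{16n}\ge0.$$

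Therefore $\sum_uA(v,u)h'(u)=h(v)(Pg')(v)\le h'(v)$. Also $h'(s)=1$, so $h'$ is a majorant.

The lower bound in (2), together with $\Lambda\le\alpha$, gives $k(v)\ge\gamma(v,s)/(2\alpha)-2$. Using (6) and $g'\le16nf$,

$$\log\frac{h'(v)}{Z(v)}\le\gamma(v,s)-k(v)+\log(16n)\le\Bigl(1-\frac1{2\alpha}\Bigr)\gamma(v,s)+\log(64n).\qquad∎$$

**Theorem 3** (Main theorem). *Given a path-sum instance on a DAG $H$ and $n^{-O(1)}\le\xi<1$, Algorithm 2 returns w.h.p. short numbers $\tilde Z(v)$ such that*

$$|\tilde Z(v)-Z(v)|\le\xi Z(v)\qquad\text{for every vertex }v.$$

*It uses $O(\log^3n)$ distance steps, each computing distances to $s$ in $H$, and $\tilde O(1)$ local and forest steps.*

*Proof.* Each iteration uses fresh randomness. By a union bound, w.h.p. (2) holds in all $J$ iterations and all subroutines succeed. By Lemma 9, the gap after $t$ iterations is at most

$$e^{-t/(2\alpha)}C_0+2\alpha\log(64n).$$

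After $J$ iterations this is at most $B$, so $\Gamma(v,s)\ge2^{-B}$ for all $v$. The final application of Lemma 6, with $r$ the indicator of $s$, thus has relative error at most $\xi$. Equation (6) gives the accuracy claim.

It remains to bound the sizes of the numbers. The gap never exceeds $C_0+B$, and $|\log Z(v)|\le n^{O(1)}$. Hence $|\log h(v)|$ and all the lengths $\ell_F$ remain polynomially bounded. The output length in Lemma 6 does not depend on the input length, so each iteration adds only $\tilde O(1)$ bits to the mantissa of $h(v)$. Thus $h$ stays short and is stored exactly. The entries of $P_h$ are quotients of short numbers, from which a local step computes $\ell_F$ exactly. ∎

**Work and depth.** By Lemma 1, Algorithm 2 meets each of the three bounds in Theorem 1. In the planar case we use the fact that every distance step is on $H$ itself. The copies made in Sect. 5.1 occur only in local and forest steps.

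### 5.3 Approximation of betweenness

**Lemma 10.** *Fix a constant $c$. Within each of the bounds of Theorem 1, given a source $s$ of $G$, one can approximate all the $\sigma_{sv}$ within a factor $1\pm n^{-c}$ w.h.p. Given also a vertex $t$ reachable from $s$, one can draw a shortest path from $s$ to $t$ with a law within total variation distance $n^{-c}$ of uniform.*

*Proof.* One distance step and one local step construct $H_s$ and its heights. Theorem 3 gives estimates $\tilde\sigma_{sv}$ with relative error $\xi$, which we choose below $1/4$.

We now use the backward sampling rule of [22], with a little slack. On the edges of $H_s$, put $P(v,u)=(1-2\xi)\tilde\sigma_{su}/\tilde\sigma_{sv}$. Then

$$(1-4\xi)\frac{\sigma_{su}}{\sigma_{sv}}\le P(v,u)\le\frac{\sigma_{su}}{\sigma_{sv}}.$$

For $v\ne s$ the upper bounds sum to 1, so $P$ is a chain. The lower bounds telescope, so the walk from $t$ traverses each shortest path, in reverse, with probability at least $(1-4n\xi)/\sigma_{st}$. Its law is therefore within $4n\xi$ of uniform. Draw a random forest and mark the path from $t$ by a forest step. Choose $\xi$, the rounding error and the failure probability to be sufficiently small inverse powers of $n$. ∎

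**Theorem 4.** *Let $n^{-O(1)}\le\varepsilon,\theta\le1$, and put $Q=1/(\varepsilon^2\theta)$. One can compute estimates that w.h.p. satisfy*

$$|\tilde{\mathsf b}(v)-\mathsf b(v)|\le\varepsilon\max\{\mathsf b(v),\theta\}\qquad\text{for all }v\in V,$$

1. *with $\tilde O(Qm)$ work and $n^{1/2+o(1)}$ depth;*
2. *if $G$ is planar, with $\tilde O(Qn)$ work and $\tilde O(1)$ depth;*
3. *in $Q\cdot\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$ CONGEST rounds.*

*In particular, $\theta=1$ gives additive error $\varepsilon$.*

*Proof.* Draw $\rho=\Theta(Q\log n)$ independent uniform pairs of distinct vertices. For each pair that is joined by a path, draw a shortest one by Lemma 10. Let $\tilde{\mathsf b}(v)$ be the number of drawn paths to which $v$ is internal, divided by $\rho$.

With exactly uniform paths, this is an average of independent Bernoulli variables of mean $\mathsf b(v)$. By Chernoff and union bounds, the guarantee then fails with probability at most $2n\exp(-\rho\varepsilon^2\theta/3)$. Using Lemma 10 instead adds at most $\rho n^{-c}$, which is as small as required for large enough $c$.

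On a PRAM, process the samples in parallel. In CONGEST, process them one after another, choosing and announcing each pair over a breadth-first tree in $\tilde O(D)$ rounds. ∎

The CONGEST bound matters for weighted or directed graphs, where $\mathsf{VD}$ can be $\Theta(n)$ even when $D$ is constant.

**The top-$K$ vertices.** Let $\mathsf b_K$ be the $K$-th largest betweenness value.

**Corollary 1.** *Suppose that $\mathsf b_K\ge n^{-O(1)}$ and $n^{-O(1)}\le\varepsilon\le1/2$. Without knowing $\mathsf b_K$, one can w.h.p. estimate every $\mathsf b(v)$ within $\varepsilon\max\{\mathsf b(v),\mathsf b_K\}$. In particular, the top-$K$ values have relative error at most $\varepsilon$. The work is $\tilde O(m/(\varepsilon^2\mathsf b_K))$, and the depth is as in Theorem 4.*

*Proof.* Apply Theorem 4 with $\theta=1,1/2,1/4,\dots$, stopping when $K$ estimates are at least $2\theta$. Such an estimate implies $\mathsf b(v)\ge\theta$, so $\theta\le\mathsf b_K$ when we stop. The stopping condition holds whenever $\theta\le\mathsf b_K/4$, so the last value of $\theta$ exceeds $\mathsf b_K/8$. ∎

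### 5.4 Discussion

The distance steps are the only part of our algorithms whose depth is more than polylogarithmic. The next lemma shows that a distance problem is inherent in both tasks.

**Lemma 11.**

1. *Distances to a sink in a DAG with heights reduce to one computation of path sums on the same DAG, with relative error $1/2$.*
2. *The exact distance between two vertices of $G$ reduces to $O(\log n)$ approximations of the betweenness of one vertex, with additive error $1/10$, in graphs with $O(n)$ vertices and $O(m)$ edges.*

*Both reductions take $\tilde O(m)$ work and $\tilde O(1)$ depth.*

*Proof.* For the first claim, give an edge of length $\ell$ the multiplier $2^{-(n+2)\ell}$. There are at most $2^n$ paths from any vertex. A vertex at distance $d$ from the sink therefore receives an estimate in $2^{-(n+2)d}\cdot[\frac12,\frac32\,2^n]$. These intervals are disjoint for distinct integers $d$.

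For the second claim, let $s\ne t$ and let $X\ge1$ be an integer. Double all weights. Add a vertex $z$ and a path $s,z,t$ of total weight $2X+1$. Add $10n$ vertices, each with a unit edge to $s$, and $10n$ vertices, each with a unit edge from $t$.

If the original distance from $s$ to $t$ is at most $X$, then $z$ is internal to no shortest path, and $\mathsf b(z)=0$. Otherwise $z$ lies on the unique shortest path of each of $100n^2$ pairs, and

$$\mathsf b(z)\ge\frac{100n^2}{(21n+1)^2}>\frac15.$$

Additive error $1/10$ separates the two cases. Binary search on $X$ finds the distance. ∎

Up to polylogarithmic factors in work and depth, approximate path sums and exact distances to a sink are thus equivalent on each DAG. Approximating betweenness within a small constant lies between the single-pair and single-source distance problems.

## 6 Variants

### 6.1 Edge betweenness

The sampler of Lemma 10 identifies the edges of a path as well as its vertices. Counting edges in the proof of Theorem 4, with a union bound over $E$, gives the same results for edge betweenness.

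### 6.2 Nonnegative triangular systems

Consider $x=Ax+r$, where $A$ is a nonnegative strictly triangular $n\times n$ matrix with $m$ nonzero entries and $r\ge0$. Assume that the nonzero entries of $A$ and $r$ meet the size conditions of Definition 1.

Add a sink, with an edge of multiplier $r(v)$ from each $v$ such that $r(v)>0$. The row order provides heights. One distance step identifies the vertices that cannot reach the sink, and these have $x(v)=0$. On the others, $x=Z$. Theorem 3 therefore approximates *every entry* of $x$ within a factor $1\pm n^{-c}$, with $\tilde O(m+n)$ work and $n^{1/2+o(1)}$ depth. The system may have an exponentially large condition number.

### 6.3 Source sampling

The algorithms of [7, 8] use the dependencies $\delta_s(v)=\sum_t\sigma_{st}(v)/\sigma_{st}$. Let $S(v)$ be the set of successors of $v$ on shortest paths from $s$. For $v\ne s$ reachable from $s$, expanding over paths gives

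$$\delta_s(v)=\sigma_{sv}\sum_{u\in S(v)}x(u),\qquad\text{where}\quad x(u)=\frac1{\sigma_{su}}+\sum_{u'\in S(u)}x(u').$$

This is a system of the kind in Sect. 6.2. All its terms are nonnegative, so a relative error in the numbers $1/\sigma_{su}$ causes at most the same relative error in $x$. Hence all dependencies of one source can be approximated within a factor $1\pm n^{-c}$, with $\tilde O(m)$ work and $n^{1/2+o(1)}$ depth.

## 7 Conclusions

We showed that approximately counting and sampling the paths of a DAG reduces to polylogarithmically many distance computations on that DAG. Sampling algorithms for betweenness can therefore run, with near-linear work per sample, in the same depth as exact shortest paths up to polylogarithmic factors, whatever the vertex-diameter.

The results are asymptotic. The powers of $\log n$ are large, and we have not evaluated the algorithms experimentally. It would be interesting to lower the $O(\log^2n)$ distortion in Theorem 2, and to construct the forest deterministically with near-linear work and small depth.
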